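\documentclass[twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\bA{\mathbf{A}}\def\bB{\mathbf{B}}\def\bD{\mathbf{D}}
\def\bE{\mathbf{E}}\def\bG{\mathbf{G}}\def\bH{\mathbf{H}}
\def\bI{\mathbf{I}}\def\bJ{\mathbf{J}}\def\bK{\mathbf{K}}
\def\bM{\mathbf{M}}\def\bP{\mathbf{P}}\def\bQ{\mathbf{Q}}
\def\bR{\mathbf{R}}\def\bU{\mathbf{U}}\def\bV{\mathbf{V}}
\def\bW{\mathbf{W}}\def\bX{\mathbf{X}}\def\bY{\mathbf{Y}}
\def\bZ{\mathbf{Z}}\def\be{\mathbf{e}}\def\bu{\mathbf{u}}
\def\bx{\mathbf{x}}\def\by{\mathbf{y}}\def\bz{\mathbf{z}}
\def\bzero{\mathbf{0}}\def\bone{\mathbf{1}}
\def\cN{\mathcal{N}}\def\cP{\mathcal{P}}\def\cS{\mathcal{S}}
\def\sgn{\mathrm{sgn}}

\begin{document}

\title{Exact Recovery of Traffic and Anomaly Maps Without Dual Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}
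\maketitle

\begin{abstract}
Low-rank nominal traffic and sparse anomalies can be estimated from link counts and partial flow counts by minimizing a nuclear norm plus an $\ell_1$-norm. The main theorem of Mardani and Giannakis gives an explicit interval of weights for which this estimator is claimed to be exact. That theorem is false as printed, so it cannot be proved without amendment. This paper gives a short proof of an amended theorem in which all the original formulas are retained. The sparsity parameter is doubled and made to account for rows, incoherence is measured in the norm that the original argument uses, and uniqueness is given up at the left endpoint. The same proof covers the original Frobenius incoherence measures, at the price of factors depending on the rank and the number of anomalies. It combines three scalar inequalities, and needs no dual certificate, identifiability analysis, or operator inversion. Explicit counterexamples account for each amendment, and show that the factor two is the best possible.
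\end{abstract}

\begin{IEEEkeywords}
Low rank, sparsity, network tomography, exact recovery, nullspace conditions.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}
A network operator rarely sees every origin-destination flow. The available data are (D1) link counts, each of which aggregates many flows; and (D2) direct counts of some flows at some times. To separate nominal from anomalous traffic using (D1) and (D2), Mardani and Giannakis~\cite{MG} proposed a convex program that favors low rank for the former and sparsity for the latter. Their main result~\cite[Theorem~1]{MG} is a deterministic condition for exact recovery in the absence of noise. All references to~\cite{MG} concern its arXiv version.

Deterministic guarantees of this type go back to~\cite{CSPW}, which treats a fully observed sum. The tolerable sparsity was improved in~\cite{HKZ} by measuring projections in suitable induced norms, and~\cite{CJSC} reached the same scaling more simply while allowing erasures. Compression of the sparse term is studied in~\cite{MMG}, and random compression of the sum in~\cite{WGMM}. All of these works construct dual certificates. Guarantees based on restricted isometries are found in~\cite{TV}, under a different hypothesis. For the combination of (D1) and (D2), the argument of~\cite{MG} is the only one known to the present author. It has four stages: (i) local identifiability, through a lemma of~\cite{WGMM}; (ii) a uniqueness criterion, whose proof is referred to~\cite{MMG}; (iii) a certificate in the direct sum of three subspaces; and (iv) the solution of three coupled bounds on its components.

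The present work replaces these stages by a direct lower bound on the cost of a feasible perturbation. Pairing the perturbation with two test matrices gives two inequalities, and inserting them in the cost settles optimality and uniqueness together. Working with perturbations is the familiar nullspace approach to sparse~\cite{DH} and low-rank~\cite{RXH} recovery. In particular, the $\ell_1$ estimate used here is that of~\cite{DH}. What is added is the choice of quantities that makes the resulting system triangular.

The printed theorem is false, however, so a claim to prove it literally cannot be made. Its incoherence parameters are defined in the Frobenius norm but applied in the spectral norm, its sparsity assumption ignores rows, and its lower endpoint is too small. Theorem~\ref{th:main} below keeps the printed formulas and amends the parameters that enter them. Proposition~\ref{prop:undoubled} obtains, by the same method, the guarantee that results when the bounds of~\cite{MG} are solved exactly.

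Section~\ref{sec:model} recalls the problem and the printed claim. Section~\ref{sec:guarantees} states the guarantees, Section~\ref{sec:examples} presents the counterexamples, and Section~\ref{sec:conclusions} concludes. The proof is in the Appendix, and does not depend on Section~\ref{sec:examples}.

\noindent\textit{Notation:} Matrices and vectors are boldface; $(\cdot)'$ is transposition, $\otimes$ the Kronecker product, and $\langle\cdot,\cdot\rangle$ the trace inner product. The spectral, Frobenius, and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The orthogonal projector onto a subspace $\cS$ is $\cP_\cS$. Coordinate vectors are written $\be_i$, and $\bone$ and $\bJ$ are the all-one vector and square matrix.

\section{Preliminaries and Problem Statement}
\label{sec:model}
Let $\bX_0,\bA_0\in\mathbb{R}^{F\times T}$ hold the nominal and anomalous traffic of $F$ flows over $T$ slots. Suppose $\bX_0$ has rank $r\geq1$ and $\bA_0$ has $s$ nonzero entries. The data are $\bY=\bR(\bX_0+\bA_0)$ and $\bZ_\Pi=\cP_\Pi(\bX_0+\bA_0)$, where $\bR\in[0,1]^{L\times F}$ is the routing matrix and $\cP_\Pi$ zeroes the entries outside the sampled set $\Pi$. The noise-free estimator, labeled (P2) in~\cite{MG}, is
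\begin{align*}
\text{(P)}\quad&\min_{\bX,\bA}~\|\bX\|_*+\lambda\|\bA\|_1\\
&\text{s. to}~~\bR(\bX+\bA)=\bY,\quad\cP_\Pi(\bX+\bA)=\bZ_\Pi.
\end{align*}

Let $\cN_R,\cN_\Pi\subseteq\mathbb{R}^{F\times T}$ be the nullspaces of the two measurement operators, and $\cN:=\cN_R\cap\cN_\Pi$. Let $\Omega$ comprise the matrices supported within the support of $\bA_0$. From the compact singular value decomposition (SVD) $\bX_0=\bU_0\boldsymbol{\Sigma}_0\bV_0'$, form $\bE:=\bU_0\bV_0'$, $\bP_U:=\bU_0\bU_0'$, and $\bP_V:=\bV_0\bV_0'$. The tangent space $\Phi$ consists of the matrices satisfying
\begin{equation}
\bM=\bP_U\bM+(\bI-\bP_U)\bM\bP_V,\label{eq:split}
\end{equation}
and $\cP_{\Phi^\perp}(\bH)=(\bI-\bP_U)\bH(\bI-\bP_V)$. As in~\cite{MG}, set
\begin{gather*}
\gamma:=\|\bE\|_\infty,\quad\eta:=\max_i\|\bP_U\be_i\|+\max_j\|\bP_V\be_j\|,\\
\tau:=\max\{\|\bM\|_\infty:\bM\in\cN,~\|\bM\|\leq1\}.
\end{gather*}
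Three standard facts will be needed; see~\cite{CSPW} for (i) and (ii), and~\cite{CR} for (iii).

\begin{lemma}\label{lem:basic}
(i) If $\bM\in\Phi$, then $\|\bM\|_\infty\leq\eta\|\bM\|$.

(ii) If $\bB$ has at most $d_1$ nonzeros per row and $d_2$ per column, then $\|\bB\|\leq\sqrt{d_1d_2}\,\|\bB\|_\infty$.

(iii) For every $\bH$,
\[
\|\bX_0+\bH\|_*\geq\|\bX_0\|_*+\langle\bE,\bH\rangle+\|\cP_{\Phi^\perp}(\bH)\|_*.
\]
\end{lemma}
\begin{IEEEproof}
By~\eqref{eq:split}, $|\be_i'\bM\be_j|\leq(\|\bP_U\be_i\|+\|\bP_V\be_j\|)\|\bM\|$, which is (i). For (ii), Cauchy--Schwarz bounds the sum of $|x_iy_j|$ over the support of $\bB$ by $\sqrt{d_1}\|\bx\|\sqrt{d_2}\|\by\|$. For (iii), let $\bU_1\boldsymbol{\Sigma}_1\bV_1'$ be the compact SVD of $\cP_{\Phi^\perp}(\bH)$, and pair $\bX_0+\bH$ with $\bE+\bU_1\bV_1'$, whose spectral norm is one.
\end{IEEEproof}

Given $\alpha,\beta,\xi,\nu\geq0$ and $k>0$, the conditions of~\cite{MG} read
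\begin{align*}
\text{(I)}\quad&\lambda_{\max}:=\frac1k\cdot\frac{1-\alpha-\alpha^3(1-\alpha^2)-ge/f}{1+\alpha^2(1-\alpha^2)+he/f}\\
&\qquad>\lambda_{\min}:=\frac{\gamma+qg/f}{1-\eta\alpha k-kqh/f}\geq0,\\
\text{(II)}\quad&f:=1-\nu\beta-(\xi+\alpha\nu)(1-\alpha^2)(\xi+\alpha\beta)>0,
\end{align*}
with $q:=\tau+\eta\alpha+\eta\xi$ and
\begin{align*}
g&:=\xi+\alpha^2(1-\alpha^2)(\xi+\alpha\nu),\\
h&:=\nu+\alpha(1-\alpha^2)(\xi+\alpha\nu),\\
e&:=1+\nu+\alpha(1-\alpha^2)(\xi+\alpha\beta).
\end{align*}
With $\|\cdot\|_\diamond$ standing for either the spectral or the Frobenius norm, define
\[
\mu_\diamond(\cS_1,\cS_2):=\max\{\|\cP_{\cS_1}(\bM)\|_\diamond:\bM\in\cS_2,~\|\bM\|_\diamond\leq1\}.
\]
The parameter values adopted in~\cite{MG} are
\begin{equation}
\begin{aligned}
\alpha&=\mu_F(\Omega,\Phi),&\beta&=\mu_F(\Omega,\cN_R),\\
\xi&=\mu_F(\cN_\Pi,\Phi),&\nu&=\mu_F(\cN_R,\Omega\cap\cN_\Pi).
\end{aligned}\label{eq:orig}
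\end{equation}

\noindent\textbf{Printed claim}~\cite[Theorem~1]{MG}\textbf{.} Take the values~\eqref{eq:orig}, and let $k$ bound the number of nonzeros in each column of $\bA_0$. Assume (I), (II), and
$\chi:=[(\xi+\beta\mu_F(\cN_\Pi,\Omega))/(1-\alpha)]^{1/2}<1$.
Then (P) returns $(\bX_0,\bA_0)$ for all $\lambda\in[\lambda_{\min},\lambda_{\max}]$.

The statement in~\cite{MG} names the noisy program (P1), but its setting and proof concern (P). The goal here is a short proof that (I) and (II) ensure recovery once their parameters are properly specified.

\section{Reconstruction Guarantees}
\label{sec:guarantees}

\subsection{Incoherence Measures}
Fix one of the two norms $\|\cdot\|_\diamond$. The parameters may be any numbers satisfying
\begin{align*}
\text{(a1)}\quad&\alpha\geq\mu_\diamond(\Phi,\Omega),\qquad\nu\geq\mu_\diamond(\cN,\Omega);\\
\text{(a2)}\quad&\xi\geq\|\bE\|_\diamond\max\{\mu_\diamond(\Phi,\cN),\mu_\diamond(\cN,\Phi)\};\\
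\text{(a3)}\quad&k>0,\quad 2\|\bB\|_\diamond\leq k\|\bB\|_\infty~\text{ for all }\bB\in\Omega.
\end{align*}
Each norm gives one way to amend the printed claim.

\noindent\textbf{Spectral norm.} Here $\|\bE\|=1$, and (a1)--(a2) are four of the projection bounds that the appendix of~\cite{MG} applies to its certificate. By Lemma~\ref{lem:basic}(ii), (a3) holds with $k=2\sqrt{d_1d_2}$ if $\bA_0$ has at most $d_1$ nonzeros per row and $d_2$ per column.

\noindent\textbf{Frobenius norm.} Here $\alpha,\beta,\nu$ can be kept exactly as in~\eqref{eq:orig}, along with
\begin{equation}
\xi=\sqrt r\,\mu_F(\cN_\Pi,\Phi),\qquad k\geq2\sqrt s.\label{eq:frob}
\end{equation}
Indeed, $\|\bE\|_F=\sqrt r$, while $\mu_F$ is symmetric and increases with either subspace. The bound on $\nu$ holds because any $\bB\in\Omega$ has $\cP_\cN(\bB)=\cP_\cN\cP_{\cN_R}\cP_{\cN_\Pi}(\bB)$, where $\cP_{\cN_\Pi}(\bB)\in\Omega\cap\cN_\Pi$.

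\subsection{Main Result}

\begin{theorem}\label{th:main}
Let (a1)--(a3) hold in either norm, with $\alpha\leq1$, and let $\beta\geq0$. Under (I) and (II), the pair $(\bX_0,\bA_0)$ solves (P) for every $\lambda\in[\lambda_{\min},\lambda_{\max}]$. It is the unique solution for every $\lambda\in(\lambda_{\min},\lambda_{\max}]$.
\end{theorem}

The assumption $\chi<1$ is not needed. Most terms of (I) and (II) are not needed either, since the theorem follows from a plainer criterion.

\begin{proposition}\label{prop:core}
Let (a1)--(a3) hold, let $\lambda>0$, and put $\ell:=\lambda k$ and $\kappa:=\nu+\alpha\xi$. If some $\theta\geq0$ satisfies
\begin{align*}
\text{(c1)}\quad&\xi+\kappa\ell\leq(1-\xi^2)\theta,\\
\text{(c2)}\quad&\ell+\theta\leq1,\\
\text{(c3)}\quad&\gamma+\eta\alpha\ell+(\tau+\eta\xi)\theta\leq\lambda,
\end{align*}
then $(\bX_0,\bA_0)$ solves (P), and does so uniquely if (c3) is strict.
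\end{proposition}

The factor two in (a3) is forced by the formula for $\lambda_{\min}$, but it also halves $\lambda_{\max}$. One may instead leave the sparsity parameter undoubled and correct the formulas. This uses the two remaining projection bounds of~\cite{MG}.

\begin{proposition}\label{prop:undoubled}
In the spectral norm, assume (a1), (a2), $\alpha\geq\mu_\diamond(\Omega,\Phi)$, and $\nu\geq\mu_\diamond(\Omega,\cN)$. Let $\lambda,d>0$ with $\|\sgn(\bA_0)\|\leq d$, and put $\kappa:=\nu+\alpha\xi$. If $b,z\geq0$ satisfy
\begin{gather}
(1-\alpha^2)b\geq\alpha+\lambda d+\kappa z,\quad(1-\xi^2)z\geq\xi+\kappa b,\label{eq:system}\\
b+z<1,\quad\gamma+\eta\alpha b+(\tau+\eta\xi)z<\lambda,\label{eq:slack}
\end{gather}
then $(\bX_0,\bA_0)$ is the unique solution of (P).
\end{proposition}

\begin{remark}[Relation to the certificate]
Eliminating the $\Phi$-component from the three coupled bounds of~\cite{MG}, with $\nu$ in place of the larger $\beta$, leads to the linear system~\eqref{eq:system} with equalities. Its solution bounds the $\Omega$- and $\cN$-components of the certificate, and~\eqref{eq:slack} expresses the requirements C4 and C5 there. Proposition~\ref{prop:undoubled} is thus what that argument gives when its system is solved exactly. The printed formulas differ: they omit terms, and contain $1-\alpha^2$ where elimination produces its reciprocal.
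\end{remark}

\section{Necessity of the Amendments}
\label{sec:examples}
Each example below meets all hypotheses of the printed claim, with the values~\eqref{eq:orig}. The first two show that neither factor in~\eqref{eq:frob} can be dropped, even if rows and columns are both sparse. The last two concern (a3) and the left endpoint, in either norm.

\subsection{Large Rank and One Anomaly}
Let $n=4^p$, and let $\bW$ be a Hadamard matrix of order $n$. Set
\[
\bK:=\begin{bmatrix}\bW&-\bW\\-\bW&\bW\end{bmatrix},\quad
\bR_0:=\begin{bmatrix}1&0&1\\0&1&1\end{bmatrix}.
\]
Matrix $\bR_0$ routes the three flows of a two-link path, and annihilates $\bu:=[1,1,-1]'$. Take $\bR=\bI\otimes\bR_0$ and
\[
\bX_0=\bK^{\otimes p}\otimes\bu,\qquad\bD=(\bJ+\bK)^{\otimes p}\otimes\bu.
\]
Append one flow on a private link and one time slot, padding $\bX_0$ and $\bD$ with zeros. Let $\bA_0$ have a single nonzero in the new corner. Sample every entry outside the support of $\bD$. Then $\bD\in\cN$ and $\alpha=\beta=\nu=0$.

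To bound $\xi$, group the original row indices, and likewise the column indices, into cells of size $2^p$ by identifying $i$ with $i+n$ in each factor $\bK$. A vector in the column space of $\bX_0$ has constant magnitude on each cell, whereas a column of $\bD$ has at most one nonzero per cell. The same is true for rows. Hence $\cP_{\cN_\Pi}$ retains at most a fraction $2^{-p}$ of the squared Frobenius norm of each of the two orthogonal terms in~\eqref{eq:split}, and $\xi\leq2^{(1-p)/2}$.

The $n$ nonzero singular values of $\bK$ all equal $2\sqrt n$, so $\gamma\leq(2\sqrt n)^{-p}$. Moreover, $f=1-\xi^2$, $g=\xi$, $h=0$, $e=1$, and $q\leq3$. For any fixed $k$, letting $p\to\infty$ gives $\chi\to0$, $f\to1$, $\lambda_{\min}\to0$, and $\lambda_{\max}\to1/k$.

On the other hand, $\|\bJ\|_*/\|\bK\|_*=2^{-p}$. Expanding the Kronecker power in $\bD$ and using the triangle inequality,
\[
\|\bX_0-\bD\|_*\leq\big[(1+2^{-p})^p-1\big]\|\bX_0\|_*<\|\bX_0\|_*.
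\]
The feasible pair $(\bX_0-\bD,\bA_0)$ is therefore cheaper than the true one for \emph{every} $\lambda$.

\begin{remark}[Matrix completion]
Without $\bu$ and the padding, this is a failed completion problem in which the observed part of each row and column retains a fraction $1-2^{-p}$ of the energy of every vector in the corresponding singular space. For $p\geq3$, it also contradicts the threshold $0.75$ stated in the arXiv version of~\cite[Theorem~4.2]{LLYW}.
\end{remark}

\subsection{Rank One and Many Anomalies}
Let $m\geq24$ be even and $n=m^3$. Choose vectors with pairwise disjoint supports: $\bx$ has $m$ entries $\pm1$ adding up to $-24$, and for $t\leq n$, $\by_t$ has sixteen ones and $\bu_t$ has a single entry $8$. The entries of $\bz_t:=\bx+\by_t+\bu_t$ add up to zero. Let $\bA_0=[\by_1,\ldots,\by_n,\bzero]$, and let $\bX_0$ be an $m\times m$ block of ones in further rows and columns. Leave unsampled only the support of $\bz_t$ in each slot $t\leq n$.

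Take $\bR=(\bJ+\bP)/F$, where $\bP$ projects onto the orthogonal complement of $\{\bone,\bz_1,\ldots,\bz_n\}$. This matrix is nonnegative with unit column sums, as in multipath routing over parallel links. Its nullspace is spanned by the $\bz_t$.

Here $\alpha=\xi=0$ and $\beta=\nu\leq\|\by_t\|/\|\bu_t\|=1/2$, so (II) holds and $\chi<1$. In any member of $\cN$, column $t\leq n$ is a multiple of $\bz_t$ and the other columns vanish, whence $\tau\leq8/\sqrt m$. For any fixed $k\geq16$ and large $m$, it follows that
\[
1/m\leq\lambda_{\min}\leq2/m<1/(2k)\leq\lambda_{\max}.
\]
Now subtract $\bx$ from column $t$ of $\bX_0$ and $\by_t+\bu_t$ from column $t$ of $\bA_0$, for all $t\leq n$. The result is feasible, and the cost changes by at most $\sqrt{mn}-8\lambda n$. This is negative for all $\lambda\geq1/m$.

\subsection{Sharpness of the Factor Two}
Sample all entries, so that $\xi=\nu=\tau=\chi=0$. Let $F=16$, $T\geq144$, $\bX_0=\bone\bone'$, and $\bA_0=-\be_1\be_1'$. Then $\gamma=1/(4\sqrt T)$, and in either norm $\alpha\leq\eta=1/4+1/\sqrt T\leq1/3$. For $0\leq\epsilon\leq1$, the feasible pair $(\bX_0-\epsilon\bone\be_1',\bA_0+\epsilon\bone\be_1')$ costs
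\[
4\sqrt{T-1+(1-\epsilon)^2}+\lambda(1+14\epsilon).
\]
The slope at $\epsilon=0$ is $14\lambda-16\gamma$, so recovery fails for $\lambda<8\gamma/7$. If $1\leq k<2$, however, then $k\eta^2<1/8$ for large $T$, and
\[
0<\lambda_{\min}\leq\frac{\gamma}{1-k\eta^2}<\frac{8\gamma}{7}<\frac14<\lambda_{\max}.
\]
For $k=1$, the choice $T=144$ suffices. Theorem~\ref{th:main} would thus be false with any constant smaller than two in (a3).

\subsection{Bursts and the Left Endpoint}
Again sample all entries. Let $\bX_0$ be a $3\times3$ block of ones, and let $\bA_0$ have $n$ ones in a separate row and separate columns. Then $\alpha=\xi=\nu=0$, and the interval is $[1/3,1/k]$. For $n=10$, counting only columns allows $k=1$, yet $(\bX_0+\bA_0,\bzero)$ is cheaper throughout the interval because $\sqrt{10}<10/3$. For $n=1$ and $k=2$, Theorem~\ref{th:main} applies, and $(\bzero,\bX_0+\bA_0)$ ties with the true pair at $\lambda=\lambda_{\min}$.

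\section{Conclusions and Future Work}
\label{sec:conclusions}
Exact recovery of traffic and anomaly maps follows from three scalar inequalities on a feasible perturbation. The formulas of~\cite{MG} are valid under (a1)--(a3), although they fail with the printed parameters. The counterexamples do not show that the amendments are the mildest possible in every respect. It remains to determine the best growth rates in~\eqref{eq:frob}, whether $\alpha$ alone can stay in the Frobenius norm when the other parameters are spectral, and whether the printed $\lambda_{\max}$ is valid in the spectral setting with an undoubled $k$.

\appendices
\section{Proof of the Main Result}
Proposition~\ref{prop:core} is proved first, and Theorem~\ref{th:main} is then deduced by discarding nonnegative terms. The last subsection is needed only for Proposition~\ref{prop:undoubled}.

\subsection{Three Inequalities (Proposition~\ref{prop:core})}
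Any feasible pair is $(\bX_0+\bH,\bA_0+\bG)$ with $\bD:=\bH+\bG\in\cN$. Let $\Delta$ be its cost minus that of $(\bX_0,\bA_0)$, and put
\begin{gather*}
w:=\|\cP_{\Phi^\perp}(\bH)\|_*,\quad c:=\|\bG\|_1,\quad a:=\tfrac2k\|\cP_\Omega(\bG)\|_1,\\
n:=\max\{\langle\bM,\bD\rangle:\bM\in\cN,~\|\bM\|_\diamond\leq1\}.
\end{gather*}
Since $\bD\in\cN$, every matrix $\bQ$ satisfies
\begin{equation}
|\langle\bQ,\bD\rangle|\leq\|\cP_\cN(\bQ)\|_\diamond\,n.\label{eq:D}
\end{equation}
Suppose $\|\bQ\|_\diamond\leq1$, and write
\[
\langle\bQ,\bH\rangle=\langle\bQ,\cP_{\Phi^\perp}(\bH)\rangle+\langle\cP_\Phi(\bQ),\bD\rangle-\langle\cP_\Phi(\bQ),\bG\rangle.
\]
Recall that $\|\cdot\|\leq\|\cdot\|_\diamond$ and $\|\bE\|_\diamond\geq1$. Bounding the second term by~\eqref{eq:D} and (a2), and the third by Lemma~\ref{lem:basic}(i), gives
\begin{equation}
|\langle\bQ,\bH\rangle|\leq w+\|\cP_\Phi(\bQ)\|_\diamond(\xi n+\eta c).\label{eq:H}
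\end{equation}

Apply~\eqref{eq:H} to a matrix $\bM$ attaining $n$. By (a2) and the definition of $\tau$,
\begin{equation}
n=\langle\bM,\bH\rangle+\langle\bM,\bG\rangle\leq w+\xi(\xi n+\eta c)+\tau c.\label{eq:n}
\end{equation}
Next apply~\eqref{eq:D} and~\eqref{eq:H} to $\bB:=\frac2k\sgn(\cP_\Omega(\bG))\in\Omega$, for which $\|\bB\|_\diamond\leq1$ by (a3). By (a1),
\begin{equation}
a=\langle\bB,\bD\rangle-\langle\bB,\bH\rangle\leq\nu n+w+\alpha(\xi n+\eta c).\label{eq:a}
\end{equation}
Finally, $\|\bA_0+\bG\|_1-\|\bA_0\|_1\geq c-2\|\cP_\Omega(\bG)\|_1=c-ka$ by the triangle inequality. Also $\langle\bE,\bH\rangle=\langle\bE,\bD\rangle-\langle\bE,\bG\rangle\geq-\xi n-\gamma c$ by~\eqref{eq:D} and (a2). Lemma~\ref{lem:basic}(iii) then yields
\begin{equation}
\Delta\geq w+(\lambda-\gamma)c-\xi n-\ell a.\label{eq:cost}
\end{equation}

Insert~\eqref{eq:a} in~\eqref{eq:cost}, and then use (c1) and~\eqref{eq:n} in the form $(1-\xi^2)n\leq w+(\tau+\eta\xi)c$. This gives
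\begin{align*}
\Delta&\geq(1-\ell)w+(\lambda-\gamma-\eta\alpha\ell)c-(\xi+\kappa\ell)n\\
&\geq(1-\ell-\theta)w+\big[\lambda-\gamma-\eta\alpha\ell-(\tau+\eta\xi)\theta\big]c,
\end{align*}
which is nonnegative by (c2) and (c3).

If $\Delta=0$ and (c3) is strict, then $\bG=\bzero$, so $a=c=0$. Now~\eqref{eq:cost}, (c1), and~\eqref{eq:n} give $0\geq w-\xi n\geq(1-\theta)w$. Since $\theta<1$ by (c2), it follows that $w=0$. Since (c1) forces $\xi<1$, \eqref{eq:n} gives $n=0$, and hence $\bH=\bD=\bzero$.\hfill$\blacksquare$

\subsection{The Explicit Interval (Theorem~\ref{th:main})}
Let $\lambda\in[\lambda_{\min},\lambda_{\max}]$, $\ell:=\lambda k$, and $\theta:=(g+h\ell)/f$. Note that $f>0$, $g,h\geq0$, and $e\geq1$. Because $\gamma>0$, (I) forces $\lambda_{\min}$ and its denominator to be positive. Clearing denominators in $\lambda\leq\lambda_{\max}$ and $\lambda\geq\lambda_{\min}$, and dropping nonnegative terms in the former, gives
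\[
\alpha+\ell+\theta\leq1,\qquad\gamma+\eta\alpha\ell+q\theta\leq\lambda.
\]
These imply (c2) and (c3), the latter strictly when $\lambda>\lambda_{\min}$. For (c1), rewrite $f\theta=g+h\ell$ as
\begin{align*}
\theta={}&\xi+\nu\ell+\nu\beta\theta\\
&+(\xi+\alpha\nu)(1-\alpha^2)(\alpha^2+t+\alpha\beta\theta),
\end{align*}
where $t:=\alpha\ell+\xi\theta$. In particular $\xi\leq\theta\leq1$, so $\alpha^2+t\leq\alpha+\ell+\theta\leq1$ and
\[
(1-\alpha^2)(\alpha^2+t)=t+\alpha^2(1-\alpha^2-t)\geq t.
\]
Therefore $\theta\geq\xi+\nu\ell+\xi t$, which is (c1). Proposition~\ref{prop:core} completes the proof.\hfill$\blacksquare$

\subsection{The Undoubled Variant (Proposition~\ref{prop:undoubled})}
Keep $w$ and $n$, but let $c:=\|\cP_{\Omega^\perp}(\bG)\|_1$ and $a:=\max\{\langle\bB,\bG\rangle:\bB\in\Omega,\|\bB\|\leq1\}$. Then
\begin{gather*}
|\langle\bQ,\bG\rangle|\leq\|\bQ\|_\infty c+\|\cP_\Omega(\bQ)\|a,\\
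\|\bA_0+\bG\|_1-\|\bA_0\|_1\geq c+\langle\sgn(\bA_0),\bG\rangle\geq c-da.
\end{gather*}
Repeat~\eqref{eq:H}--\eqref{eq:cost} with $\bB$ attaining $a$. The terms $\eta c$, $\tau c$, and $\gamma c$ become $\eta c+\alpha a$, $\tau c+\nu a$, and $\gamma c+\alpha a$, so that
\begin{align*}
(1-\xi^2)n&\leq w+(\tau+\eta\xi)c+\kappa a,\\
(1-\alpha^2)a&\leq w+\eta\alpha c+\kappa n,\\
\Delta&\geq w+(\lambda-\gamma)c-\xi n-(\alpha+\lambda d)a.
\end{align*}
Add $z$ times the first line to $b$ times the second. By~\eqref{eq:system},
\[
\xi n+(\alpha+\lambda d)a\leq(b+z)w+\big[\eta\alpha b+(\tau+\eta\xi)z\big]c.
\]
Hence~\eqref{eq:slack} gives $\Delta>0$ unless $w=c=0$. In that case the last display forces $a=0$. Since~\eqref{eq:system} implies $\xi<1$, the first line then forces $n=0$. Thus $\bG=\bH=\bzero$.\hfill$\blacksquare$

\end{document}
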